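# Logic Program Revision as an Extension of Propositional Revision: Union-Closed Classes, Infinite Alphabets and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the revision of logic programs under the AGM postulates for SE models. For generalized, disjunctive and normal programs over a finite alphabet, Schwind and Inoue described rational operators by a total preorder on classical interpretations and a choice of first components for SE interpretations. We determine how far such a description extends. For every union-closed class containing the empty program and an inconsistent one, over any alphabet, rational operators decompose in a one-to-one way into a propositional revision and a choice of first components. The propositional part always comes from a unique total preorder on the interpretations it can select if and only if the class satisfies a condition on triples of programs. This yields a dichotomy for substitution-closed classes of finite programs over an infinite alphabet. Trivial classes aside, preorders describe all rational operators exactly when the class is not classically Horn, dual Horn, Krom or affine. The general results require the constructed result to be expressible in the class. We make this requirement explicit for pseudocomplemented classes over finite alphabets, and for finite or infinite generalized, disjunctive and normal programs over countable alphabets.

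## 1 Introduction

An answer set program has to be corrected when more reliable information contradicts it. The usual standard for such corrections is the set of postulates of Alchourrón, Gärdenfors and Makinson (1985). In finite propositional logic, Katsuno and Mendelzon (1991) showed that obeying these postulates amounts to minimizing along a total preorder. Delgrande, Schaub, Tompits and Woltran (2013) transferred the postulates to logic programs by means of SE models (Turner 2003), which capture strong equivalence (Lifschitz et al. 2001).

Schwind and Inoue (2015) described the resulting operators by *parted assignments*. A total preorder on classical interpretations selects the second components of the SE models of the result, and a separate mapping selects the first components. This description is one-to-one, and it exhibits program revision as an extension of propositional revision. It covers three classes of programs over a finite alphabet.

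More general theorems have appeared since. Delgrande, Peppas and Woltran (2018) treat logics with finitely many interpretations under an additional acyclicity postulate. Falakh, Rudolph and Sauerwald (2021b) treat all Tarskian logics, using relations that need not be transitive, and characterize the logics in which preorders suffice. Applied to programs, these theorems provide some relation on SE interpretations. That relation is not unique, and it does not isolate the propositional part of the operator.

We give one-to-one descriptions for union-closed classes of programs (Definition 2), with no additional postulate.

1. Over any alphabet, every rational operator consists of a propositional revision and a choice of first components (Proposition 1).
2. The description by total preorders is valid and one-to-one exactly when the class has the *triple property* (Proposition 2).
3. For substitution-closed classes of finite programs over an infinite alphabet, the description by preorders fails exactly in the nontrivial classes that are classically Horn, dual Horn, Krom or affine. In all other such classes it is one-to-one (Proposition 3). The boundary is thus that of Schaefer's (1978) dichotomy for satisfiability.

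Sections 2 and 3 give the background. Section 4 states these results and compares them with earlier work, which includes a correction to one condition of Schwind and Inoue. Section 5 treats finite alphabets and answers their question about the lattices formed by disjunctive and normal revision operators. Section 6 gives explicit constructions over countable alphabets, and Section 7 concludes. Proofs are collected in the appendix. We use the axiom of choice.

## 2 Belief revision in propositional fragments

### 2.1 Formal preliminaries

Let $\mathcal A$ be a nonempty set of atoms, of any cardinality. An *interpretation* is a subset of $\mathcal A$, also read as a function into $\{0,1\}$. The set of interpretations is $\Omega$. Two sets *meet* if their intersection is nonempty.

For a total preorder $\le$, we write $<$ for its strict part and $\simeq$ for its indifference relation. The classes of $\simeq$ are the *levels*. We put $\min(M,\le)=\{Y\in M\mid Y\le Z\text{ for all }Z\in M\}$.

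Boolean operations act on interpretations atom by atom. We write $\mathrm{maj}$ for ternary majority and $\oplus_3$ for ternary addition modulo 2. A *clone* is a set of operations of positive arity that contains the projections and is closed under composition. We use one consequence of the classification of Boolean clones.

**Theorem 1 (Post 1941).** *If a Boolean clone contains no constant operation and none of $\wedge,\vee,\mathrm{maj},\oplus_3$, then each of its operations is a projection or a negated projection.*

### 2.2 Propositional revision operators

A *fragment* is a family $\mathcal F$ of subsets of $\Omega$ that contains $\emptyset$ and $\Omega$ and is closed under binary intersection. The next definition expresses the postulates of Katsuno and Mendelzon for fixed initial beliefs $K$.

**Definition 1 (Selection).** A *selection* on $\mathcal F$ is a mapping $\gamma:\mathcal F\to\mathcal F$ such that, for all $M,N\in\mathcal F$:

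- **(S1)** $\gamma(M)\subseteq M$, and $\gamma(M)\neq\emptyset$ if $M\ne\emptyset$;
- **(S2)** if $\gamma(M)$ meets $N$, then $\gamma(M\cap N)=\gamma(M)\cap N$.

It is *faithful to* $K\in\mathcal F$ if $K=\emptyset$ or $\gamma(\Omega)=K$. Its *support* is $D=\bigcup_M\gamma(M)$. A total preorder $\le$ on $D$ *ranks* $\gamma$ if $\gamma(M)=\min(M\cap D,\le)$ for all $M\in\mathcal F$.

Interpretations outside $D$ are never selected. They can be placed in an extra top level if a preorder on all of $\Omega$ is wanted.

## 3 Belief revision in classes of logic programs

### 3.1 Preliminaries on logic programming

A *rule* has the form
$$H^+;\ {\sim}H^-\ \leftarrow\ B^+,\ {\sim}B^-,$$
where the four sets of atoms are finite. The head is read disjunctively and the body conjunctively. A *constraint* is a rule with an empty head.

A *generalized logic program* (GLP), or simply a program, is a finite or infinite set of rules. It is *disjunctive* (a DLP) if $H^-=\emptyset$ in every rule. It is *normal* (an NLP) if moreover $|H^+|\le1$ in every rule. It is *positive* if $\sim$ does not occur in it.

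We write $mod(P)$ for the set of classical models of $P$. The reduct $P^Y$ consists of the rules $H^+\leftarrow B^+$ obtained from the rules of $P$ with $H^-\subseteq Y$ and $B^-\cap Y=\emptyset$. An *SE interpretation* is a pair $(X,Y)$ with $X\subseteq Y\subseteq\mathcal A$. It belongs to $SE(P)$ if $Y\models P$ and $X\models P^Y$. In particular, $(Y,Y)\in SE(P)$ if and only if $Y\models P$.

A program is *consistent* if it has an SE model, or equivalently a classical model. We write $P\subseteq_s Q$ for $SE(P)\subseteq SE(Q)$, and $P\equiv_s Q$ for $SE(P)=SE(Q)$. The *expansion* $P+Q$ is $P\cup Q$. Both $SE$ and $mod$ turn expansion into intersection.

A set $S$ of SE interpretations is:

- a *GLP-set* if $(X,Y)\in S$ implies $(Y,Y)\in S$;
- a *DLP-set* if, in addition, $(X,Y),(Z,Z)\in S$ and $Y\subseteq Z$ imply $(X,Z)\in S$;
- an *NLP-set* if, in addition, $(X,Z),(X',Z)\in S$ imply $(X\cap X',Z)\in S$.

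**Theorem 2 (Eiter et al. 2005; Cabalar and Ferraris 2007).** *Over a finite alphabet, the sets of SE models of GLPs, DLPs and NLPs are exactly the GLP-sets, DLP-sets and NLP-sets, respectively.*

### 3.2 Logic program revision operators

**Definition 2 (Class).** A *class* is a set $\mathcal C$ of programs that is closed under binary union and contains the empty program and an inconsistent program. Its fragment is $mod(\mathcal C)=\{mod(P)\mid P\in\mathcal C\}$.

**Definition 3 ($\mathcal C$-revision operator).** A *$\mathcal C$-revision operator* is a mapping $\star:\mathcal C\times\mathcal C\to\mathcal C$ that satisfies the postulates of Delgrande, Schaub, Tompits and Woltran (2013):

- **(RA1)** $P\star Q\subseteq_s Q$;
- **(RA2)** $P\star Q\equiv_s P+Q$ whenever $P+Q$ is consistent;
- **(RA3)** $P\star Q$ is consistent whenever $Q$ is;
- **(RA4)** $P\star Q\equiv_s P'\star Q'$ whenever $P\equiv_sP'$ and $Q\equiv_sQ'$;
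- **(RA5)** $(P\star Q)+R\subseteq_s P\star(Q+R)$;
- **(RA6)** $P\star(Q+R)\subseteq_s(P\star Q)+R$ whenever $(P\star Q)+R$ is consistent.

Operators with strongly equivalent outputs are identified. Every class has the *drastic* operator, which returns $P+Q$ if that program is consistent and $Q$ otherwise.

## 4 Characterization of $\mathcal C$-revision operators

### 4.1 Characterization results

We first separate the two components of an operator, without asking for a preorder.

**Definition 4 (Parted assignment).** A *parted assignment* gives each $P\in\mathcal C$ a selection $\gamma_P$ on $mod(\mathcal C)$, faithful to $mod(P)$, and a set $P(Y)$ for each $Y$ in the support $D_P$ of $\gamma_P$. These data depend only on $SE(P)$ and satisfy:

- **(a)** $Y\in P(Y)\subseteq 2^Y$;
- **(b)** if $Y\models P$, then $P(Y)=\{X\mid (X,Y)\in SE(P)\}$.

For $Q\in\mathcal C$, put
$$S(P,Q)=\{(X,Y)\in SE(Q)\mid Y\in\gamma_P(mod(Q)),\ X\in P(Y)\}.$$
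The assignment *generates* $\star$ if $SE(P\star Q)=S(P,Q)$ for all $P,Q\in\mathcal C$. It is *admissible* if, for every $P$:

- **(c)** each $S(P,Q)$ is the set of SE models of a program in $\mathcal C$, and is nonempty if $Q$ is consistent;
- **(d)** each pair $(X,Y)$ with $Y\in D_P$ and $X\in P(Y)$ lies in some $S(P,Q)$.

Condition (c) keeps results in the class, and (d) excludes data that are never used.

**Proposition 1.** *For every class $\mathcal C$, each admissible parted assignment generates a $\mathcal C$-revision operator. Each $\mathcal C$-revision operator is generated by exactly one admissible parted assignment.*

We now ask when the selections can be replaced by preorders.

**Definition 5 (Ranked assignment).** A *ranked assignment* is defined like a parted assignment, except that the selection is replaced by a set $D_P\subseteq\Omega$ and a total preorder $\le_P$ on $D_P$. If $P$ is consistent, $mod(P)$ must be the lowest level. Generation and admissibility are defined as above, with $\gamma_P(M)=\min(M\cap D_P,\le_P)$.

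An operator generated in this way satisfies
$$SE(P\star Q)=\{(X,Y)\in SE(Q)\mid Y\in\min(mod(Q)\cap D_P,\le_P),\ X\in P(Y)\}.$$

**Definition 6 (Triple property).** Let $M_1,\dots,M_k$ be nonempty members of a fragment $\mathcal F$. A member $N$ is *confined* to them if every member of $\mathcal F$ that meets $N$ meets some $M_i$. If $N$ also meets every $M_i$, it is a *link* for them. The fragment has the *triple property* if any three nonempty members, not necessarily distinct, have a link.

Any member contained in $M_1\cup\dots\cup M_k$ is confined. A link need contain only a small part of each $M_i$, so the triple property asks much less than closure under disjunction.

**Proposition 2.** *For every class $\mathcal C$, the following are equivalent:*

1. *every $\mathcal C$-revision operator is generated by exactly one admissible ranked assignment;*
2. *$mod(\mathcal C)$ has the triple property.*

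**Corollary 1.** *These statements hold for the following classes:*

1. *all GLPs, all DLPs or all NLPs over any alphabet, and their subclasses of finite programs;*
2. *the ground instantiations of the finite GLPs, DLPs or NLPs with variables, over a fixed signature containing a constant;*
3. *any class containing all sets of constraints with at most three literals each, and any class of finite programs containing all such finite sets.*

For finite programs with an unlimited supply of atoms, the criterion can be resolved completely under a mild closure assumption. A class is *substitution-closed* if applying any mapping $\mathcal A\to\mathcal A$ to one of its programs gives a program of the class.

Let $Pol(\mathcal C)$ be the clone of Boolean operations under which every member of $mod(\mathcal C)$ is closed. We call $\mathcal C$ *trivial* if this clone contains a constant. In that case all consistent programs share a model, so they never conflict. We call $\mathcal C$ classically *Horn*, *dual Horn*, *Krom* or *affine* if the clone contains $\wedge$, $\vee$, $\mathrm{maj}$ or $\oplus_3$, respectively.

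**Proposition 3 (Dichotomy).** *Let $\mathcal A$ be infinite, and let $\mathcal C$ be a substitution-closed class of finite programs. The following are equivalent:*

1. *every $\mathcal C$-revision operator is generated by some admissible ranked assignment;*
2. *every $\mathcal C$-revision operator is generated by exactly one;*
3. *$\mathcal C$ is trivial, or it is none of classically Horn, dual Horn, Krom and affine.*

Among nontrivial classes of this kind, preorders therefore suffice precisely on the NP-hard side of Schaefer's dichotomy.

**Example 1.** Consider finite programs over an infinite alphabet. The description by preorders fails for NLPs with at most two literals per rule, and holds for NLPs with at most three.

It also holds for the programs built from rules $a\leftarrow{\sim}b$ and $\leftarrow a,b,c$, with repetitions of atoms allowed. The first form excludes $0,\wedge,\oplus_3$ from $Pol(\mathcal C)$, and the second excludes $1,\vee,\mathrm{maj}$. This class lacks disjunction even classically. It expresses $p\wedge q$ and $\neg p\wedge\neg q$, but its sets of models are convex for inclusion, so it cannot express their disjunction.

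### 4.2 Comparison with earlier work

For GLPs over a finite alphabet, a ranked assignment is admissible exactly when $D_P=\Omega$ for all $P$. Proposition 2 then gives the main result of Schwind and Inoue (2015), with one necessary amendment. Their statement requires programs with the same *classical* models to receive the same preorder. The postulates force this only for strongly equivalent programs.

**Example 2.** Let $\mathcal A=\{p,q\}$, $P_1=\{p\leftarrow,\ q\leftarrow\}$ and $P_2=\{\leftarrow{\sim}p,\ \leftarrow{\sim}q\}$. Both have $pq$ as their only model, but they are not strongly equivalent. Give $P_1$ the order $pq<p<q<\emptyset$, give $P_2$ the order $pq<q<p<\emptyset$, and complete this to a ranked assignment with $D_P=\Omega$ for all $P$. The generated operator satisfies (RA1)–(RA6). If $Q$ has exactly the two models $p$ and $q$, then $P_1\star Q$ has only the model $p$, whereas $P_2\star Q$ has only the model $q$.

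Delgrande, Peppas and Woltran (2013, 2018) work with total preorders on SE interpretations. An operator has such a representation if and only if an admissible ranked assignment generates it. In one direction, order the pairs $(X,Y)$ with $Y\in D_P$ and $X\in P(Y)$ by their second components, and put all other pairs on top. In the other, compare $Y$ and $Z$ as $(Y,Y)$ and $(Z,Z)$ are compared. This ranks $\gamma_P$, since every nonempty result contains a pair $(Y,Y)$. Hence Proposition 3 also classifies representability in their sense.

Falakh et al. (2021b) characterize the existence of preorder representations by the absence of *critical loops*, and show that disjunction is sufficient. Proposition 2 characterizes existence together with uniqueness. Proposition 3 decides the existence question for every substitution-closed class of finite programs over an infinite alphabet.

Several ingredients come from earlier work. The failure of preorders in Horn logic is due to Delgrande and Peppas (2015). Lemma 1 below adapts the construction of cyclic operators by Falakh et al. (2021a). The role of triples goes back to Sen (1971), who assumes that all sets of two or three alternatives are available, whereas here no nonempty finite set of models need be definable. The programs $J(v)$ in the proof of Proposition 3 are the standard indicator construction (Geiger 1968; Jeavons et al. 1997).

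## 5 Revision operators as lists of programs and their lattices

In this section $\mathcal A$ is finite. A propositional preorder is often written as a list of formulae, one per level (see, e.g., Liberatore 2021). We determine when this device gives a one-to-one description for programs. It needs no admissibility test.

**Definition 7 (List assignment).** A *list* is a sequence $R_1,\dots,R_k$ of consistent, pairwise inconsistent programs of $\mathcal C$ such that every consistent program of $\mathcal C$ is consistent with some $R_i$. A *list assignment* gives each $P$ a list, which starts with $P$ if $P$ is consistent. Programs are taken modulo $\equiv_s$.

The generated operator is $P\star Q=Q+R_i$, for the least $i$ that makes this program consistent. For inconsistent $Q$ it returns $Q$.

A class is *pseudocomplemented* if each $P\in\mathcal C$ has some $P^-\in\mathcal C$ such that, for all $Q\in\mathcal C$, the program $P+Q$ is inconsistent if and only if $Q\subseteq_sP^-$.

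Every class containing all sets of constraints qualifies: take constraints whose set of models is $\Omega\setminus mod(P)$. The class of positive programs also qualifies, since the SE models of a positive program are the pairs $X\subseteq Y$ of its classical models.

**Proposition 4.** *Let $\mathcal A$ be finite. Every list assignment generates a $\mathcal C$-revision operator. This is a one-to-one correspondence with all $\mathcal C$-revision operators if and only if $\mathcal C$ is pseudocomplemented.*

Schwind and Inoue observed that, for GLPs, the choices of first components over a fixed preorder form a Boolean lattice. They left the corresponding structures for DLPs and NLPs open. For $M\subseteq\Omega$, let $\mathcal C(M)=\{SE(R)\mid R\in\mathcal C,\ mod(R)=M\}$, ordered by inclusion.

**Proposition 5.** *Let $\mathcal A$ be finite, and let $\mathcal C$ be the class of DLPs or of NLPs. Fix $P\in\mathcal C$ and a total preorder $\le_P$ on $\Omega$ whose lowest level is $mod(P)$ if $P$ is consistent. Under pointwise inclusion, the admissible families $(P(Y))_{Y\in\Omega}$ form the product of the lattices $\mathcal C(M)$, over the levels $M\neq mod(P)$. Moreover:*

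1. *For DLPs, $\mathcal C(M)$ is the product, over $X\notin M$, of the lattices of upward closed subsets of $\{Y\in M\mid X\subseteq Y\}$. It is distributive. It is Boolean if and only if $2^Y\subseteq M$ whenever $Y,Z\in M$ and $Y\subsetneq Z$.*
2. *For NLPs, $\mathcal C(M)$ is meet-distributive: the interval between any nonminimal element and the meet of its lower covers is Boolean.*

## 6 The case of GLPs, DLPs and NLPs over countable alphabets

Let $\mathcal A$ be finite or countably infinite, and let $\mathcal T$ be one of the types GLP, DLP and NLP. We write $Y_n\to Y$ if each atom eventually has the same value in $Y_n$ as in $Y$. With this convergence, $\Omega$ and the set of SE interpretations are compact metrizable spaces. A set is *clopen* if it is both closed and open.

The *type conditions* are those of Schwind and Inoue, whose labels we keep. There are none for GLPs, (f) for DLPs, and both (f) and (g) for NLPs:

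- **(f)** $P(Y)\subseteq P(Z)$ whenever $Y\simeq_PZ$ and $Y\subseteq Z$;
- **(g)** each $P(Y)$ is closed under binary intersection.

**Proposition 6.** *Let $\mathcal C$ consist of all programs of type $\mathcal T$, finite or infinite, over a countable alphabet. The $\mathcal C$-revision operators correspond one-to-one to the ranked assignments such that, for every $P$, we have $D_P=\Omega$, the type conditions hold, and:*

- **(L1)** *if $Y_0\ge_PY_1\ge_P\cdots$ and $Y_n\to Y$, then $Y\le_PY_0$;*
- **(L2)** *if $(X_n,Y_n)\to(X,Y)$, with $X_n\in P(Y_n)$ and $Y_n\simeq_PY$ for all $n$, then $X\in P(Y)$.*

Condition (L1) is an ordinal form of lower semicontinuity from above, a notion from optimization (Chen et al. 2002). The existence and expressibility of minima are hypotheses on the assignment in Falakh et al. (2021b). Here they follow from conditions that mention no input program $Q$.

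**Example 3.** Order interpretations by their Hamming distance to $mod(P)$, with values in $\mathbb N\cup\{\infty\}$, and put $P(Y)=2^Y$ for $Y\not\models P$. By compactness, the interpretations at distance at most $k$ form a closed set, so (L1) holds. The other conditions hold on $mod(P)$ by the properties of $SE(P)$, and trivially on the other levels. Thus Hamming-distance revision extends to infinite programs of each type.

**Proposition 7.** *Let $\mathcal C$ consist of the finite programs of type $\mathcal T$ over a countable alphabet. The $\mathcal C$-revision operators correspond one-to-one to the ranked assignments such that, for every $P$, the type conditions hold and:*

- **(F1)** *$D_P$ is dense in $\Omega$, and every level is open;*
- **(F2)** *if $Y_0\ge_PY_1\ge_P\cdots$ and $Y_n\to Y\notin D_P$, then every neighbourhood of $Y$ contains some $Z\in D_P$ with $Z<_PY_n$ for all $n$;*
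- **(F3)** *among the SE interpretations $(X,Y)$ with $Y\in D_P$, those with $X\in P(Y)$ form a relatively clopen set.*

Here $D_P$ can be smaller than $\Omega$. For $\mathcal A=\{a_0,a_1,\dots\}$ and $P=\{a_0\leftarrow\}$, one may order the nonempty interpretations by their least index. The empty interpretation is then never selected.

## 7 Conclusion

The decomposition of program revision into a propositional revision and a choice of first components holds for every class in the sense of Definition 2. Its description by unique total preorders is governed by the triple property. For substitution-closed classes of finite programs over an infinite alphabet, this property follows Schaefer's boundary.

We gave explicit constructions for pseudocomplemented classes over finite alphabets, and for the three standard types over countable alphabets. For other classes, such as programs with bounded rule length, expressibility remains a condition on the assignment. Finding an explicit form for it is left open.

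## Appendix: Proofs of Propositions

### Proposition 1

Postulates (RA5) and (RA6) together say that
$$P\star(Q+R)\equiv_s(P\star Q)+R\quad\text{if the right-hand side is consistent.}\tag{1}$$

*From assignments to operators.* By (c), an admissible assignment defines a mapping into $\mathcal C$ that satisfies (RA3). Postulates (RA1) and (RA4) are immediate.

If $P+Q$ is consistent, then faithfulness and (S2) give $\gamma_P(mod(Q))=mod(P)\cap mod(Q)$. Condition (b) then yields (RA2).

If $S(P,Q)$ meets $SE(R)$, then $\gamma_P(mod(Q))$ meets $mod(R)$. By (S2), $S(P,Q+R)=S(P,Q)\cap SE(R)$, which is (1).

*From operators to assignments.* Fix $\star$ and $P$. By (1),
$$(P\star Q)+Q'\equiv_s(P\star Q')+Q\quad\text{if both sides are consistent.}\tag{2}$$
If $mod(Q)=mod(Q')\neq\emptyset$, then (RA1) and (RA3) make (2) applicable. Taking classical models gives $mod(P\star Q)=mod(P\star Q')$. We may therefore define
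$$\gamma_P(mod(Q))=mod(P\star Q),$$
$$P(Y)=\{X\mid (X,Y)\in SE(P\star Q)\text{ for some }Q\in\mathcal C\}.$$
By (RA1), (RA3) and (1), $\gamma_P$ is a selection. It is faithful because $P\star\emptyset\equiv_sP$ for consistent $P$. The data depend only on $SE(P)$, and (a) and (d) hold.

For (b), let $Y\models P$. Taking $Q=\emptyset$ shows that $(X,Y)\in SE(P)$ implies $X\in P(Y)$. Conversely, if $(X,Y)\in SE(P\star Q)$, then $Y\models P+Q$, so $(X,Y)\in SE(P)$ by (RA2).

Clearly $SE(P\star Q)\subseteq S(P,Q)$. Let $(X,Y)\in S(P,Q)$, and choose $Q'$ with $(X,Y)\in SE(P\star Q')$. Then $Y$ is a model of both sides of (2), and $(X,Y)$ is an SE model of the right-hand side. Hence $(X,Y)\in SE(P\star Q)$. So the assignment generates $\star$, and (c) follows.

*Uniqueness.* In any admissible assignment that generates $\star$, condition (a) forces the displayed value of $\gamma_P$. Condition (d) forces that of $P(Y)$. ∎

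### A construction of operators

The next lemma serves for both Proposition 2 and Proposition 3.

**Lemma 1.** *Let $Q_1,\dots,Q_k\in\mathcal C$ be consistent and pairwise inconsistent. Put $M_i=mod(Q_i)$ and $I(N)=\{i\mid N\text{ meets }M_i\}$. Let $\rhd$ be an asymmetric relation on $\{1,\dots,k\}$. Suppose that, for every nonempty $N\in mod(\mathcal C)$ confined to $M_1,\dots,M_k$, some $w(N)\in I(N)$ satisfies $w(N)\rhd j$ for all other $j\in I(N)$. Then there are a $\mathcal C$-revision operator and a program $P$ such that:*

1. *if $i\rhd i+1$ and $M_i,M_{i+1}$ have a link for every $i$ modulo $k$, then no total preorder ranks $\gamma_P$;*
2. *if $k=2$ and $\rhd$ is empty, then two different total preorders rank $\gamma_P$.*

*Proof.* By Zorn's lemma, choose a maximal family of consistent, pairwise inconsistent programs $R_\alpha\in\mathcal C$, each inconsistent with every $Q_i$. Well-order this family.

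The set $mod(Q)$ is confined if and only if $Q$ is inconsistent with every $R_\alpha$. Indeed, if $Q+R_\alpha$ is consistent, then $mod(R_\alpha)$ shows that $mod(Q)$ is not confined. Conversely, suppose that $R$ is consistent with $Q$ and with no $Q_i$. By maximality, $Q+R$ is consistent with some $R_\alpha$.

For inconsistent $Q$, put $c(Q)=Q$. For consistent $Q$, put
$$c(Q)=\begin{cases}Q+R_\alpha&\text{for the least }\alpha\text{ making this consistent, if there is one},\\ Q+Q_{w(mod(Q))}&\text{otherwise.}\end{cases}$$

Suppose that $c(Q)+R$ is consistent. In the first case, the same $\alpha$ is least for $Q+R$. In the second, $mod(Q+R)$ is confined, and
$$w(mod(Q))\in I(mod(Q+R))\subseteq I(mod(Q)).$$
Asymmetry then gives $w(mod(Q+R))=w(mod(Q))$. In both cases $c(Q+R)\equiv_sc(Q)+R$.

Let $P=c(\emptyset)$. Revise the programs strongly equivalent to $P$ by $c$, and all others drastically. The last identity gives (1), and with $Q=\emptyset$ it gives (RA2). The other postulates are immediate.

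We have $\gamma_P(M_i)=M_i$, so any ranking preorder places $M_i$ within one level. In case 1, a link $N$ for $M_i,M_{i+1}$ has $I(N)=\{i,i+1\}$, since the $M_j$ are disjoint. Hence $\gamma_P(N)=N\cap M_i$, and $M_i$ must lie strictly below $M_{i+1}$. This is impossible around a cycle.

In case 2, $D_P$ is the disjoint union of the sets $mod(R_\alpha)$, $M_1$ and $M_2$. No confined set meets both $M_1$ and $M_2$. Take the sets $mod(R_\alpha)$ as the first levels, in their given order, followed by $M_1$ and $M_2$ in either order. Both preorders rank $\gamma_P$. ∎

### Proposition 2

In an admissible ranked assignment, $\gamma_P$ is a faithful selection with support $D_P$. Indeed, minimization satisfies (S2), conditions (a) and (c) give (S1) and values in $mod(\mathcal C)$, and (d) gives the support. By Proposition 1, statement 1 therefore says that each $\gamma_P$ of each operator is ranked by exactly one total preorder.

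*(2 implies 1.)* Let $\gamma$ be a selection with support $D$. Call a nonempty member $E$ *stable* if $\gamma(E)=E$. By (S2), every nonempty $\gamma(M)$ is stable, and so is every nonempty member contained in a stable set. In particular, the stable sets cover $D$. We use two facts.

- **(i)** If $\gamma(M)$ meets $N$ and $\gamma(N)$ meets $M$, then $\gamma(M)\cap N=\gamma(N)\cap M$. Both sides equal $\gamma(M\cap N)$.
- **(ii)** If $\gamma(N)$ meets a stable set $E$, then $N\cap E\subseteq\gamma(N)$. Indeed, $\gamma(N)\cap E=\gamma(N\cap E)=N\cap E$.

Note also that if $N$ is a link for three sets, then $\gamma(N)$ meets at least one of them.

For stable $E,F$, write $E\preceq F$ if there is a member $W$, called a *witness*, such that $\gamma(W)$ meets $E$ and $W$ meets $F$.

*Step 1. For stable $E'\subseteq E$ and $F'\subseteq F$, we have $E\preceq F$ if and only if $E'\preceq F'$.*

A witness for the smaller sets is a witness for the larger ones. Conversely, let $W$ witness $E\preceq F$. We shrink one side at a time.

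Take a link $N$ for $\gamma(W)\cap E$, $W\cap F$ and $E'$. If $\gamma(N)$ meets $W\cap F$, then by (i) it contains $\gamma(W)\cap N$, and so it meets $E$. Thus $\gamma(N)$ meets $E$ in every case. By (ii) it meets $E'$, so $N$ witnesses $E'\preceq F$.

Now take instead a link $N$ for $\gamma(W)\cap E$, $W\cap F$ and $F'$. If $\gamma(N)$ meets $F$, then by (ii) it meets $W\cap F$, and by (i) it meets $E$. Otherwise it meets the first of the three sets. So $N$ witnesses $E\preceq F'$.

*Step 2. If $E\preceq F$, $M$ meets $E$ and $\gamma(M)$ meets $F$, then $\gamma(M)$ meets $E$.*

By Step 1, some $W$ witnesses $E\cap M\preceq F\cap\gamma(M)$. By (i), $\gamma(M)$ contains $\gamma(W)\cap M$, which meets $E$.

*Step 3. The relation $\preceq$ is a total preorder.*

A link for $E,F,F$ witnesses $E\preceq F$ or $F\preceq E$. Suppose that $E\preceq F\preceq G$, and take a link $N$ for $E,F,G$. The set $\gamma(N)$ meets one of them. By at most two applications of Step 2, it meets $E$. Hence $N$ witnesses $E\preceq G$.

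*Step 4. Existence.*

For $Y,Z\in D$, choose stable sets $E\ni Y$ and $F\ni Z$, and put $Y\le Z$ if $E\preceq F$. Step 1, applied to intersections, shows that the choice is irrelevant. By Step 3, $\le$ is a total preorder.

If $Y\in\gamma(M)$ and $Z\in M\cap D$, then $M$ witnesses $Y\le Z$. Conversely, let $Y$ be minimal in $M\cap D$, and let $E\ni Y$ be stable. Then $E\preceq\gamma(M)$, so Step 2 and (ii) give $Y\in\gamma(M)$. Thus $\le$ ranks $\gamma$.

*Step 5. Uniqueness.*

Any ranking preorder places each stable set within one level. Let $N$ be a link for stable $E,F,F$. The level of $E$ is at most that of $F$ exactly when $\gamma(N)$ meets $E$. So $\gamma$ determines the preorder.

*(1 implies 2.)* Suppose first that two nonempty members $M_1,M_2$ have no link. They are disjoint, since otherwise their intersection would be a link. Every nonempty confined member meets exactly one of them. Lemma 1(2) then contradicts uniqueness.

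Suppose next that all pairs have links but $M_1,M_2,M_3$ have none. These sets are pairwise disjoint: if, say, $M_1$ met $M_2$, then a link for $M_1\cap M_2$ and $M_3$ would be a link for all three. Every confined member meets at most two of them. Apply Lemma 1(1) with $1\rhd2$, $2\rhd3$ and $3\rhd1$. This gives a selection $\gamma_P$ that no total preorder ranks. ∎

### Corollary 1

Each rule is classically equivalent to the constraint $\leftarrow B^+,H^-,{\sim}B^-,{\sim}H^+$. Given two sets of constraints, join each body of the first with each body of the second, after renaming any variables apart. The resulting constraints define the union of the two sets of models. In cases 1 and 2, the union $M_1\cup M_2\cup M_3$ is therefore a link.

In case 3, let $M_i=mod(Q_i)$ and choose $Y_i\in M_i$. In the first variant, let $V=\mathcal A$. In the second, let $V$ be the finite set of atoms occurring in the $Q_i$.

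For each $Z$ that differs on $V$ from every $Y_i$, choose atoms $b_i\in V$ with $Z(b_i)\ne Y_i(b_i)$. Take the constraint forbidding the joint values of $Z$ on $b_1,b_2,b_3$. The models of these constraints are exactly the interpretations that agree on $V$ with some $Y_i$. They form a link. ∎

### Proposition 3

Write $Pol$ for $Pol(\mathcal C)$. Statement 2 implies statement 1. If $\mathcal C$ is trivial, then all nonempty members of $mod(\mathcal C)$ meet one another, so $\Omega$ is a link for any three of them. All three statements then hold. Assume from now on that $\mathcal C$ is not trivial.

*Indicator programs.* Let $v=(v_t)_{t\in\{0,1\}^m}$ be a family of distinct atoms. We construct $J(v)\in\mathcal C$ such that
$$Z\models J(v)\iff\text{the operation }t\mapsto Z(v_t)\text{ belongs to }Pol.$$
For each $m$-ary $f\notin Pol$, choose $Q_f\in\mathcal C$ with models $Y_1,\dots,Y_m$ such that $f(Y_1,\dots,Y_m)\not\models Q_f$. Replace each atom $a$ in $Q_f$ by $v_{(Y_1(a),\dots,Y_m(a))}$.

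If $g(t)=Z(v_t)$, then $Z$ satisfies the new program exactly when $g(Y_1,\dots,Y_m)\models Q_f$. This is true for $g\in Pol$ and false for $g=f$. Let $J(v)$ be the union of these finitely many programs.

*Claim. Let $m\in\{2,3\}$. If every $m$-ary operation in $Pol$ is a projection or a negated projection, then any $m$ nonempty members of $mod(\mathcal C)$ have a link.*

Let the members be $M_i=mod(Q_i)$, and choose $Y_i\in M_i$. Let $V$ be the finite set of atoms occurring in the $Q_i$. For $b\in V$, put $t(b)=(Y_1(b),\dots,Y_m(b))$. Choose the family $v$ outside $V$, and let $v^b$ be $v$ with $v_{t(b)}$ replaced by $b$. Set
$$Q=J(v)\cup\bigcup_{b\in V}J(v^b).$$
An interpretation that agrees with $Y_i$ on $V$ and gives each $v_t$ the value $t_i$ satisfies $Q$. So $mod(Q)$ meets every $M_i$.

Now let $Z\models Q$, and let $g$ and $g_b$ be the operations that $Z$ defines on $v$ and on $v^b$. They differ on at most one tuple. Distinct projections or negated projections differ on at least $2^{m-1}\ge2$ tuples. Hence $g_b=g$, and $Z(b)=g(t(b))$ for all $b\in V$.

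Thus $Z$ agrees on $V$ with some $Y_i$, or else $g$ is a negated projection and $Z$ agrees on $V$ with the complement of some $Y_i$. In the latter case negation belongs to $Pol$. In both cases $Z\in M_i$. So $mod(Q)$ is a link, which proves the claim.

*(3 implies 2.)* Apply Theorem 1, the claim with $m=3$, and Proposition 2.

*(1 implies 3.)* Suppose that $Pol$ contains one of $\wedge,\vee,\mathrm{maj},\oplus_3$. We construct an operator with a selection that no total preorder ranks.

The unary operations in $Pol$ are the identity and possibly negation. For finite $V$ and $\emptyset\ne U\subsetneq V$, take the union of the unary indicator programs $J(v_0,v_1)$ with $v_1\in U$ and $v_0\in V\setminus U$. Its set of models is
$$T(V,U)=\begin{cases}\{Z\mid Z\cap V=U\}&\text{if }\neg\notin Pol,\\ \{Z\mid Z\cap V\in\{U,V\setminus U\}\}&\text{if }\neg\in Pol.\end{cases}$$
For fixed $V$, two such sets are equal or disjoint. This has the following consequence.

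**(†)** If $N$ is confined to sets $M_i=T(V,U_i)$, and $Z\in N$ satisfies $\emptyset\ne Z\cap V\ne V$, then $Z$ belongs to some $M_i$.

Indeed, $T(V,Z\cap V)$ meets $N$, so it meets some $M_i$ and hence equals it.

*Case 1: $\wedge\in Pol$ or $\vee\in Pol$.* Then $\neg\notin Pol$, since otherwise $Pol$ would contain a constant. Suppose that $\wedge\in Pol$. Take five atoms $V=\{p,q,r,x,y\}$, put
$$U_1,\dots,U_6=xp,\ xpq,\ xq,\ xqr,\ xr,\ xpr,$$
and let $M_i=T(V,U_i)$. Cyclically consecutive sets $U_i,U_{i+1}$ differ in one atom $b\in\{p,q,r\}$. Hence $T(V\setminus\{b\},U_i\setminus\{b\})=M_i\cup M_{i+1}$ is a link for $M_i,M_{i+1}$.

Define $i\rhd i+1$ modulo 6, together with $2\rhd4$, $4\rhd6$ and $6\rhd2$. This relation is asymmetric.

Let $N$ be nonempty and confined to the six sets. Choose $Z_i\in N\cap M_i$ for each $i\in I(N)$. Their intersection belongs to $N$, contains $x$ and omits $y$. By (†), it contains one of $p,q,r$. So $I(N)$ is contained in $\{6,1,2\}$, $\{2,3,4\}$ or $\{4,5,6\}$. On each of these sets, $\rhd$ is a strict linear order. Lemma 1(1) therefore applies.

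If $\vee\in Pol$, replace each $U_i$ by $V\setminus U_i$ and take unions instead of intersections.

*Case 2: neither $\wedge$ nor $\vee$ belongs to $Pol$.* Let $g\in Pol$ be binary. If $g(x,x)=x$, then $g$ is a projection, since the only other such operations are $\wedge$ and $\vee$. Otherwise $g(x,x)=\neg x$. Then $\neg g\in Pol$, and $\neg g$ is a projection. By the claim, all pairs of nonempty members have links.

Choose $f\in Pol\cap\{\mathrm{maj},\oplus_3\}$. Take eight atoms $V=\{v_t\mid t\in\{0,1\}^3\}$, and put $U_i=\{v_t\mid t_i=1\}$ for $i=1,2,3$. Suppose that the three sets $T(V,U_i)$ have a link $N$.

Then $N$ contains interpretations $Z_i$ with $Z_i\cap V=U_i$, after taking complements if necessary when $\neg\in Pol$. The interpretation $Z=f(Z_1,Z_2,Z_3)$ belongs to $N$, and $Z\cap V=\{v_t\mid f(t)=1\}$. Since $f$ is not a constant, a projection or a negated projection, this contradicts (†).

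So all pairs have links and some triple has none. The last paragraph of the proof of Proposition 2 gives the required operator. ∎

### Proposition 4

A list assignment clearly satisfies (RA1)–(RA4). If $i$ is the index used for $Q$, and $Q+R_i+R$ is consistent, then $i$ is also the index used for $Q+R$. This gives (1).

*(If part.)* Fix $\star$ and $P$. Let $G_1$ be the empty program. As long as $G_i$ is consistent, put
$$R_i=P\star G_i,\qquad G_{i+1}=G_i+R_i^-.$$
Then $Q\subseteq_sG_i$ holds exactly when $Q$ is inconsistent with each of $R_1,\dots,R_{i-1}$. In particular, the $R_i$ are consistent and pairwise inconsistent. Since $\Omega$ is finite, the process stops at an inconsistent $G_{k+1}$. So $R_1,\dots,R_k$ is a list. By (RA2), it starts with $P$ if $P$ is consistent.

If $i$ is least with $Q+R_i$ consistent, then $Q\equiv_sG_i+Q$. By (RA4) and (1), $P\star Q\equiv_sR_i+Q$.

For uniqueness, suppose that another list gives the same results and agrees with this one before position $i$. If it has an $i$-th entry $R_i'$, then $R_i'\subseteq_sG_i$, so $P\star G_i\equiv_sR_i'$. If it has none, then $G_i$ is inconsistent. By induction the lists coincide.

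*(Only if part.)* An inconsistent $P$ has the empty program as a pseudocomplement. Let $P$ be consistent, and let $P,R_2,\dots,R_k$ be its list for the drastic operator.

Every consistent $Q$ that is inconsistent with $P$ satisfies $P\star Q\equiv_sQ$. Hence $Q\subseteq_sR_i$ for some $i\ge2$, and $Q$ is inconsistent with all other entries. Permuting $R_2,\dots,R_k$ therefore leaves the operator unchanged, so uniqueness forces $k\le2$.

If $k=2$, take $P^-=R_2$. If $k=1$, take an inconsistent program. ∎

### Proposition 5

A list $R_1,\dots,R_k$ gives the same results as the preorder with levels $mod(R_1),\dots,mod(R_k)$, together with the sets $P(Y)=\{X\mid(X,Y)\in SE(R_i)\}$ for $Y\models R_i$. These data are admissible, with (d) obtained from $Q=R_i$. By Corollary 1 and Proposition 4, all admissible data arise in this way exactly once.

Once the levels are fixed, the programs for the levels other than $mod(P)$ can be chosen independently. This gives the product. By Theorem 2, each $\mathcal C(M)$ has a greatest element and is closed under intersection, so it is a lattice.

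*DLPs.* Describe a GLP-set $S$ with classical models $M$ by the sets $U_X=\{Y\in M\mid(X,Y)\in S\}$. It is a DLP-set exactly when every $U_X$ is upward closed in $\{Y\in M\mid X\subseteq Y\}$. For $X\in M$ we have $X\in U_X$, so $U_X$ is forced. For $X\notin M$, the sets $U_X$ can be chosen independently.

The upward closed subsets of a finite poset form a distributive lattice, which is Boolean exactly when the poset is an antichain. One of our posets fails to be an antichain exactly when $X\subseteq Y\subsetneq Z$ for some $X\notin M$ and $Y,Z\in M$.

*NLPs.* Let $S\subsetneq S'$ belong to $\mathcal C(M)$. Choose $(X,Y)\in S'\setminus S$ with $|Y\setminus X|$ maximal. Applied to $S\cup\{(X,Y)\}$, a closure condition involving $(X,Y)$ produces $(X,Z)$ with $Y\subseteq Z\in M$, or $(X\cap X',Y)$. This pair belongs to $S'$. Either it is $(X,Y)$, or its components differ in more atoms and it belongs to $S$. Hence $S\cup\{(X,Y)\}\in\mathcal C(M)$.

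So every lower cover of $S'$ is obtained by deleting one pair. By closure under intersection, any set of these pairs can be deleted together. The interval in question is therefore Boolean. ∎

### Propositions 6 and 7

We first extend Theorem 2, by applying compactness to the usual canonical rules.

**Lemma 2.** *Over a countable alphabet, the sets of SE models of programs of type $\mathcal T$ are the closed $\mathcal T$-sets. Those of finite programs of type $\mathcal T$ are the clopen $\mathcal T$-sets.*

*Proof.* A rule involves finitely many atoms, so it defines a clopen set. This is a $\mathcal T$-set, by Theorem 2 applied to those atoms. Taking intersections gives one direction.

Conversely, let $S$ be a closed $\mathcal T$-set, and let $(X,Z)$ be an SE interpretation outside $S$. We find a rule of type $\mathcal T$ that holds throughout $S$ and fails at $(X,Z)$. Let $V_0\subseteq V_1\subseteq\cdots$ be finite sets with union $\mathcal A$.

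If $(Z,Z)\notin S$, consider the constraints $\leftarrow Z\cap V_n,{\sim}(V_n\setminus Z)$. If each failed somewhere in $S$, then $S$ would contain pairs $(Y_n,Y_n)$ with $Y_n\to Z$. This contradicts closedness.

Now let $(Z,Z)\in S$. Consider rules $r_n$ with body $X\cap V_n,{\sim}(V_n\setminus Z)$ and the following head:

- for GLPs, $(Z\setminus X)\cap V_n;\ {\sim}(Z\cap V_n)$;
- for DLPs, $(Z\setminus X)\cap V_n$;
- for NLPs, a fixed atom $a\in Z\setminus X$ that belongs to every $X'\supseteq X$ with $(X',Z)\in S$.

Such an atom exists. Otherwise finite intersections of these sets $X'$ would converge to $X$, giving $(X,Z)\in S$.

Each $r_n$ fails at $(X,Z)$. Suppose that each also fails at some $(X_n,Y_n)\in S$. Replacing $X_n$ by $Y_n$ when $Y_n\not\models r_n$, we may assume that $X_n$ violates the reduct of $r_n$ relative to $Y_n$. A subsequence converges to some $(X',Y)\in S$ with $X\subseteq X'\subseteq Y\subseteq Z$.

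For GLPs, the heads force $(X',Y)=(X,Z)$. For DLPs, they force $X'=X$, and so $(X,Z)\in S$. For NLPs, we get $(X',Z)\in S$ with $a\notin X'$. Each case is a contradiction.

The rules found in this way define $S$. If $S$ is clopen, then its complement is compact, and finitely many of them suffice. ∎

For closed $M\subseteq\Omega$, the constraints used in this proof give a program $K_M$ whose SE models are all the SE interpretations $(X,Y)$ with $Y\in M$. It can be taken finite if $M$ is clopen.

By Corollary 1, it remains to show that the conditions of each proposition are equivalent to admissibility. Fix $P$ and omit the subscripts. The minimal elements of any set lie in one level. Hence (a) and the type conditions make every $S(P,Q)$ a $\mathcal T$-set.

**Proof of Proposition 6.** *(Necessity.)* The inputs $K_{\{Y\}}$ give $D=\Omega$. By (c), $\min(M,\le)$ is nonempty and closed for every nonempty closed $M$.

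For (L1), take the closed set $M=\{Y,Y_0,Y_1,\dots\}$. If $Y_0<Y$, then $Y$ is not minimal in $M$. So some $Y_n$ is minimal, and so are all later terms. Closedness then makes $Y$ minimal, a contradiction.

For (L2), the corresponding set $M$ lies in one level, and the conclusion follows because $S(P,K_M)$ is closed. The type conditions follow from Lemma 2 with the inputs $K_{\{Y,Z\}}$ and $K_{\{Y\}}$.

*(Sufficiency.)* Let $M$ be nonempty and closed. For $Z\in M$, let $F_Z$ be the closure of $\{Z'\in M\mid Z'\le Z\}$. These sets form a chain of nonempty compact sets, so they have a common point $Y\in M$.

Given $Z\in M$, start from $Y_0=Z$. Since $Y\in F_{Y_n}$, we can choose $Y_{n+1}\in M$ with $Y_{n+1}\le Y_n$, within distance $2^{-n}$ of $Y$ in a fixed compatible metric. By (L1), $Y\le Z$. Thus $Y$ is minimal in $M$.

Applied to a convergent sequence of minimal elements, (L1) also shows that $\min(M,\le)$ is closed. By (L2), each $S(P,Q)$ is then closed, and Lemma 2 gives (c). The inputs $K_{\{Y\}}$ give (d). ∎

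**Proof of Proposition 7.** *(Necessity.)* By (c), $\min(M\cap D,\le)$ is nonempty and clopen for every nonempty clopen $M$. So $D$ is dense. By (d), each $Y\in D$ lies in such a set of minima $E_Y$, which is contained in the level of $Y$. This proves (F1).

The set $S(P,K_{E_Y})$ is clopen and consists of all $(X,Z)$ with $Z\in E_Y$ and $X\in P(Z)$. This proves (F3). The inputs $K_{E_Y\cup E_Z}$ and $K_{E_Y}$ give the type conditions.

For (F2), let $M$ be a clopen neighbourhood of $Y$, and let $E=\min(M\cap D,\le)$. This set is closed and omits $Y$, so $Y_n\in M\setminus E$ for large $n$. Any $Z\in E$ satisfies $Z<Y_n$ for those $n$, and hence for all $n$.

*(Sufficiency.)* Let $M$ be nonempty and clopen. By (F1), $M$ meets $D$. There are only countably many levels, since they are disjoint nonempty open sets. Hence $M\cap D$ contains a nonincreasing sequence that is *coinitial*: every element of $M\cap D$ is at least as high as some term. Its subsequences have the same properties, and one of them converges.

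Let $Y$ be the limit of any such convergent sequence. Then $Y\in M$. If $Y\notin D$, condition (F2) applied to $M$ contradicts coinitiality. So $Y\in D$. Its level is open and therefore contains all late terms, which makes $Y$ minimal in $M\cap D$.

It follows that $\min(M\cap D,\le)$ is nonempty. It is closed, because any sequence of minimal elements is nonincreasing and coinitial. It is open, because it is the intersection of $M$ with a level.

By (F3), each $S(P,Q)$ is therefore clopen, and Lemma 2 gives (c). Finally, each $Y\in D$ has a clopen neighbourhood $E$ within its level, and the input $K_E$ gives (d). ∎
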